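# Prescribed fundamental diagrams and first order transitions for a ring of identical queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study totally asymmetric exclusion processes on a ring in which each cluster of vehicles is a queue with an internal state. The queue has countably many states, does not depend on the size of the ring, forgets its past when it empties, and serves at rates between a positive constant and 1. The mean flow at density $d$ is then asymptotically at most $d(1-d)$. Fix $\varepsilon>0$ and a function $f$ whose value at each $d$ is either $d$ or a number in $[\varepsilon,d-\varepsilon]$. We construct a queue whose stationary mean flow, at the continuity points of $f$, converges to $(1-d)f(d)$ where $f(d)<d$ and is asymptotically within $\varepsilon$ of $d(1-d)$ elsewhere. In particular, finitely many speeds suffice for any finite number of first order transitions, at prescribed densities and with exponentially long metastability.

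## 1 Exclusion processes with memory

For the totally asymmetric simple exclusion process (TASEP) on a ring, the fundamental diagram (FD), which gives the mean flow as a function of the density, is the parabola $d(1-d)$. Measured diagrams are less regular, and Kerner [1] describes them by three phases with first order transitions. Whether such discontinuities can survive in a large homogeneous system with noise is disputed. Levine, Ziv, Gray and Mukamel [2] argue that jamming in stochastic cellular automata is only a crossover.

Furtlehner and Lasgouttes [3] treat the cluster behind each empty site as a queue whose rate is drawn afresh in each busy period. They obtain a second order transition, and observe that the jump in their numerical diagrams is a finite size effect. They close by proposing to seek first order transitions among non-reversible queues with hysteresis, a class developed further in [4].

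This means giving up the product form, under which condensation with size-independent rates is continuous [5, 6]. The closest rigorous result is that of Grosskinsky and Schütz [6], who obtain a discontinuous transition by letting the rates depend on the size of the system. Discontinuities or hysteresis have also been found for two species on the complete graph [7] and for deterministic traffic [8]. Zero-range processes with memory are studied in [9], mainly by mean field methods and simulation.

We show that the proposal of [3] succeeds, and that nearly any curve below the parabola can be obtained in this way.

Call a queue *admissible* if:

- it has countably many states, each with a length $X\ge0$, and exactly one state is empty;
- its exponential service rate $R$ is a function of the state and lies in $[\mu_0,1]$ when $X>0$, for some $\mu_0>0$ (we put $R=0$ when $X=0$);
- its state changes only at its own arrivals and departures, according to fixed transition probabilities.

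Arrange $L\ge2$ copies in a cycle, with $N$ vehicles served in order of arrival. As in [3], this is an exclusion process on $N+L$ sites, of density $d_L=N/(N+L)$. From any state, with probability bounded below, all vehicles gather in the first queue and then move to the second within one time unit. This erases the initial state, so by Doeblin's theorem the process converges to a unique stationary law $\pi$. The mean flow is $(1-d_L)J_{L,N}$, where
$$J_{L,N}=\mathbb E_\pi R_1 .$$
Comparison with the TASEP gives $J_{L,N}\le N/(N+L-1)$ (see Section 5). All limits are taken as $L\to\infty$ and $d_L\to d\in(0,1)$, with the queue fixed.

**Theorem.** *Let $0<\varepsilon<1/2$, and let $f:(0,1)\to(0,1)$ satisfy, for each $x$, either $f(x)=x$ or $\varepsilon\le f(x)\le x-\varepsilon$. There are an admissible queue and a constant $c>0$ with the following properties.*

*(i) If $f$ is continuous at $d$ and $f(d)<d$, then $J_{L,N}\to f(d)$. With $\pi$-probability tending to 1, one queue holds more than $\varepsilon N/8$ vehicles.*

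*(ii) If $f$ is continuous at $d$ and $f(d)=d$, all limit points of $J_{L,N}$ lie in $[d-\varepsilon,d]$. With $\pi$-probability tending to 1, every queue longer than $\log L$ serves at rate 1.*

*(iii) Consider the expected throughput of a queue, averaged over $[0,e^{cN}]$. For every $d$ there are initial states for which its lower limit is at least $d-\varepsilon$. If $f$ equals a constant $r\le d-\varepsilon$ on some open interval, there are initial states for which it tends to $r$.*

*The service rates are $1$, two further constants, and values $f(x)$ with $f(x)<x$.*

For example, let $0<r_2<r_1<d_1<d_2<1$ and take $\varepsilon$ small. There is a queue with five speeds whose FD is
$$
\begin{cases}
d(1-d)\ \text{ up to }\varepsilon, & d<d_1,\\
r_1(1-d), & d_1<d<d_2,\\
r_2(1-d), & d>d_2 .
\end{cases}
$$
It has a free phase and two congested phases, separated by first order transitions at exactly $d_1$ and $d_2$. By (iii), on both sides of each transition the two competing flows persist for exponentially long times.

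The idea is that a cluster holding every vehicle can measure the density, by waiting for the first vehicle it releases to come back. The difficulty is that no finite history proves to a queue that it holds every vehicle. A long ring therefore contains many queues that act on a false measurement, and we have neither a product form nor monotonicity. Moreover, since service never stops, even a correct measurement is eventually lost. We must show that it lasts much longer than it takes to obtain.

Programming a homogeneous noisy system is in the spirit of Gács [10], and estimating the size of an anonymous ring by circulating messages goes back to Itai and Rodeh [11]. Their results are not used here.

## 2 A queue with hysteresis

The parameters are two rates $\mu_0<b\le\varepsilon$, a number $\kappa\ge10/b$ and a large integer $h_0$. Put $n_h=\lceil e^{12h}\rceil$.

A queue is either *free* or carries a *jam*, which has an integer *ceiling* $h$. A jam dies, and the queue becomes free, as soon as $X=0$ or $X>h$. A *touch* is an arrival that brings $X$ to $h$. Its *dip* is the number of departures between it and the next arrival. There are four modes.

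- **Free**, rate 1. After each departure a ceiling $h\ge h_0$ is proposed with probability $e^{-\kappa h}$, and none with the remaining probability. If $0<X<h$, a young jam of ceiling $h$ is born.
- **Young**, rate $b$. At touch number $n_h+1$ the jam takes the average $\bar D$ of its first $n_h$ dips and sets
$$\hat d=\frac{bh}{bh+\bar D}.$$
If $f(\hat d)=\hat d$ it dies. Otherwise it becomes ripe and keeps the value $\hat d$.
- **Ripe**, rate $f(\hat d)$. The jam stalls as soon as $X\le\varepsilon h/8$.
- **Stalled**, rate $\mu_0$. The jam becomes ripe again at its next touch.

This queue is admissible. Ripe and stalled jams are called *old*.

The parameters and auxiliary constants are fixed in the order
$$\varepsilon,\quad (C_0,c_0,c_1),\quad b,\quad\kappa,\quad K,\quad\mu_0,\quad\delta,\quad\Theta,\quad h_0 .$$
Each requirement below asks that $b$, $\mu_0$ or $\delta$ be small, or that $\kappa$, $K$, $\Theta$ or $h_0$ be large, in terms of earlier constants only. Estimates are for $L$ large after all these choices.

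Each queue is driven by an independent Poisson clock of rate 1. Every ring of the clock carries a uniform mark in $[0,1]$ and an independent proposal of a ceiling. A *$u$-ring* is one with mark at most $u$, and a queue of rate $u$ serves at its $u$-rings. We write $P_i^u(s,t]$ for the number of $u$-rings of queue $i$ in $(s,t]$.

**Lemma 1.** *Consider a queue which either belongs to the closed network or is fed by a given sequence of arrival times.*

*(a) From any state of a jam of ceiling $h$, the probability that it is still young after a time $t$ is at most $2\exp(-te^{-2h/b})$. The probability that it is still alive is at most $2\exp(-te^{-2h/\mu_0})$.*

*(b) A newborn jam of ceiling $h$ becomes old with probability at most $\exp(-e^h)$, except possibly in the closed network when $h=N$.*

*(c) Fix $\alpha>0$. In the closed network, for large $L$, a newborn jam of ceiling $N$ becomes old with $|\hat d-d|>\alpha$ with probability at most $\exp(-e^N)$.*

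*Proof.* (a) Let $u=b$ or $u=\mu_0$ respectively, and take a window of length $x=h/u$. Suppose first that the input is given. If the window contains at least $h$ arrivals, a silent clock makes the length exceed $h$, and this has probability $e^{-x}$. Otherwise the jam cannot serve $2h$ vehicles in the window, and $2h$ $u$-rings occur with probability $e^{-h}h^{2h}/(2h)!\ge e^{-h}$.

In the closed network, ask instead that the upstream clock be silent and that the queue have at least $h$ $u$-rings. In all cases the stage under consideration ends within the window with probability at least $\frac12e^{-x}$. Iterating and using $2x\le e^x$ gives (a).

(b) For a given input, a young jam ceases to be young in each window of length $h/b$ with probability at least $e^{-h}$. Indeed, in the argument above only the $b$-rings need to be absent.

Now consider the closed network with $h<bL/10$. The departures of a queue can influence its arrivals only after the other $L-1$ clocks have rung successively in cyclic order. Within a window of length $h/b$ this has probability at most $(h/b)/(L-1)\le1/5$. Outside this event, the input is determined by the present state and the other clocks. So the bound $\frac12e^{-h}$ per window holds here too.

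Becoming old takes at least $n_h$ departures at rate $b$. In both settings, distinguishing whether it happens before or after time $n_h/(2b)$, its probability is at most
$$e^{-n_h/6}+\exp\bigl(-\tfrac12e^{-h}\lfloor n_h/2h\rfloor\bigr)\le\exp(-e^h).$$

Next let $bL/10\le h<N$. At each touch some other queue is nonempty. The front vehicle of the nearest such queue upstream leaves at rate at least $\mu_0$, and then crosses the empty queues at rate 1. It arrives before the next departure, and kills the jam, with probability at least
$$\tfrac{\mu_0}{2}(1+b)^{-L}\ge\tfrac{\mu_0}2e^{-10h}.$$
Surviving $n_h$ touches thus has probability at most $\exp(-\mu_0e^{2h}/2)\le\exp(-e^h)$. Finally, if $h>N$ there is no touch.

(c) At a touch all other queues are empty. The next vehicle to leave is the first of its busy period in each of them, so it is served there at rate 1. Unless the jam dies, the dip is therefore 1 plus a sum of $L-1$ independent geometric variables of mean $b$, independent of the past. By Cramér's bound, a fixed relative deviation of $\bar D$ from $bL$ has probability at most $e^{-c'Ln_N}$ for some $c'>0$. The value $\bar D=bL$ gives $\hat d=d_L$. ∎

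Given $\alpha$, call an old jam of the closed network a *leader* if its ceiling is $N$ and $|\hat d-d|\le\alpha$. There is at most one leader under $\pi$, since a leader holds all the vehicles when it is created.

Jams of ceiling $h$ are born in a queue at rate at most $e^{-\kappa h}$. Fix a unit time interval, and count only jams born after time 0. By (a), a young one is present at some time of the interval with probability at most $e^{-\kappa h}(1+2e^{2h/b})$. With $p=\exp(-e^h)$, an old one other than a leader is present with probability at most
$$p+\int_0^\infty\min\{p,\,2\exp(-te^{-2h/\mu_0})\}\,dt\le\sqrt p\,(1+3e^{2h/\mu_0}).$$
For $h_0$ large, and leaders excepted, we obtain
$$
\mathbb P(\text{a jam of ceiling }h)\le e^{-3\kappa h/4},\qquad
\mathbb P(\text{an old jam of ceiling }h)\le\exp(-e^h/3). \tag{1}
$$
Letting time tend to infinity, (1) also holds under $\pi$.

Let $H_i(t)$ be the ceiling of queue $i$, or 0 if it is free, and put $U=\sum_iH_i$. The jams counted in (1) contribute at most $\eta L$ to $\mathbb EU$, where we choose $h_0$ so that
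$$\eta=\sum_{h\ge h_0}he^{-3\kappa h/4}\le\min\Bigl\{\frac1{2\kappa},\frac{\varepsilon\delta}8\Bigr\}. \tag{2}$$
If $\mathcal Q$ is the set of configurations in which all ceilings are at most $\log L$, then (1) also gives
$$\pi(\mathcal Q)+\pi(\text{there is a leader})\to1. \tag{3}$$

## 3 Open tandem queues

In Sections 3 and 4 we assume $d>\varepsilon$, so that $L\le N/\varepsilon$. A *line* is an open tandem of $M\le L$ queues whose input is independent of their clocks. Let $S(t)$ be its total content, and $A(W)$ the number of arrivals in a time window $W$, left endpoint excluded.

We compare a line with ordinary servers of rate $u\in\{1,b\}$. The method combines the path representation of tandem queues [12] with exponential bounds of the kind used in network calculus [13].

Put $H_i^1=H_i$, and let $H_i^b$ equal $H_i$ for an old jam and 0 otherwise. A nonempty queue with $H_i^u=0$ serves at rate at least $u$. Define
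$$\Delta_u(W)=\max\Bigl\{\sum_{i=1}^MH_i^u(s_i):\ s_1\le\dots\le s_M\text{ in }W\Bigr\}.$$

**Lemma 2.** *Given $\Theta$, if $h_0$ is large and only jams born after time 0 are counted, then for every line*
$$\mathbb P(\Delta_1(W)\ge x)\le4^{L+|W|}e^{-\kappa x/2},\qquad
\mathbb P(\Delta_b(W)\ge x)\le4^{L+|W|}e^{-\Theta x}.$$
*These bounds hold conditionally on the input.*

*Proof.* Cover $W$ by $\lceil|W|\rceil$ unit intervals. There are at most $2^{L+|W|}$ nondecreasing assignments of an interval to each queue. Fix one, and let $Y_i$ be the maximum of $H_i^1$ on the interval of queue $i$. Given the input and the upstream clocks, the arrivals to queue $i$ and the variables $Y_1,\dots,Y_{i-1}$ are known. By (1), the conditional expectation of $e^{\kappa Y_i/2}$ is at most $1+\sum_{h\ge h_0}e^{-\kappa h/4}\le2$. Hence $\mathbb E\exp(\frac\kappa2\sum Y_i)\le2^L$, and Markov's inequality gives the first bound. For the second, use $\sum_{h\ge h_0}\exp(\Theta h-e^h/3)\le1$. ∎

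A *path* is a sequence $t_0\le\dots\le t_M$. Its $u$-weight is $\sum_iP_i^u(t_{i-1},t_i]$. Let $m_u(W)$ be the least $u$-weight of a path running from one end of $W$ to the other. It increases with $W$. There are $C_0\ge16/\varepsilon$ and $c_0>0$, depending only on $\varepsilon$, such that
$$\mathbb P\bigl(m_u(W)<(1-\tfrac\varepsilon4)u|W|\bigr)\le e^{-c_0u|W|}\qquad\text{when }u|W|\ge C_0N. \tag{4}$$
To see this, cut $W$ into $k=\lfloor u|W|\rfloor$ cells of length $1/u$ and a remainder. There are at most $\binom{k+L}L\le(e+ek/L)^L$ ways to place the $t_i$ among them. For each way, at least $k-L$ cells are spent in a single known queue, and together they contain a Poisson number of $u$-rings of mean at least $k-L$. The Poisson lower tail beats the number of choices once $k/L$ is large.

Let $G_i(t)$ count the vehicles that are beyond queue $i$ at time $t$, including those that have left the line. Thus $X_i=G_{i-1}-G_i$ and $S=G_0-G_M$. For $t\ge t_*$, one of the following holds:
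$$G_i(t)\ge G_i(t_*)+P_i^u(t_*,t], \tag{A}$$
$$G_i(t)\ge G_{i-1}(s)-H_i^u(s)+P_i^u(s,t]\quad\text{for some }s\in[t_*,t]. \tag{B}$$
In (B), $s$ can be chosen so that $X_i(s)=0$ or $H_i^u(s)>0$, and hence $X_i(s)\le H_i^u(s)$. Indeed, if there is no such time, every $u$-ring is used and (A) holds. If $t$ is such a time, take $s=t$. Otherwise the last period of such times ends with an arrival, after which every $u$-ring is used, and we take $s$ just before that arrival.

**Lemma 3.** *Let $W=[t_*,t]$ and $S(t_*)\le N$. Then*
$$S(t)\le\Delta_u(W)+\max\{B_u,\ N+A(W)-m_u(W)\}, \tag{5}$$
*where $B_u\le A(W)$ is the maximum of $A((t_0,t])$ minus the $u$-weight, over paths in $W$ ending at $t$.*

*Consequently, let $W_0,W_1,\dots$ be consecutive blocks of time. If $S$ first reaches $N$ during $W_{j+1}$, then*
$$m_u(W_j)<N,\quad\text{or}\quad A(W_j\cup W_{j+1})\ge\tfrac N2,\quad\text{or}\quad\Delta_u(W_j\cup W_{j+1})\ge\tfrac N2. \tag{6}$$

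*Proof.* Start from $(M,t)$, and pass from $(i,t)$ to $(i-1,s)$ as long as (B) applies. The ceilings met add up to at most $\Delta_u(W)$. If we reach the source at time $t_0$, then $G_M(t)\ge G_0(t_0)+\text{weight}-\Delta_u(W)$. If we stop with (A), then $G_M(t)\ge G_M(t_*)+m_u(W)-\Delta_u(W)$. Subtracting from $G_0(t)$ gives (5). For (6), take for $t_*$ the beginning of $W_j$. ∎

A touch of a jam of ceiling $N$ requires the other queues to be completely empty, which (5) does not give. Put $T_c=C_0N/b$. Call a state of a line *clogged* if it has at most $N$ vehicles and, without input, is empty after time $T_c$ with probability less than $1/2$. It is essential that $T_c$ does not depend on $\mu_0$.

**Lemma 4.** *For $\delta$ small and $\Theta$ large, a state with $U\le\delta N/2$ is not clogged. If all queues of a line are initially free then, conditionally on the input, the state at any given time is clogged with probability at most $e^{-\Theta\delta N/2}$.*

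*Proof.* Let $W=[0,T_c]$. We construct an event $\mathcal E$, depending only on the clocks and of probability tending to 1, with this property: on $\mathcal E$, a line with no input, $S(0)\le N$ and $\Delta_b(W)\le\delta N$ is empty at time $T_c$.

Suppose such a line is not empty at $T_c$. Number the vehicles so that vehicle $g$ is beyond queue $i$ when $G_i\ge g$. We build a path backwards through triples $(i,t,g)$ with $G_i(t)<g\le G_0$, starting from $(M,T_c,G_0)$. If $G_{i-1}(t)<g$, pass to $(i-1,t,g)$. Otherwise vehicle $g$ is in queue $i$ at time $t$, and we use the alternative above with $u=b$.

- In case (A), $P_i^b(0,t]\le g-G_M(0)$, and we stop.
- In case (B) with $G_{i-1}(s)<g$, put $g'=G_{i-1}(s)+1$. Then $P_i^b(s,t]\le g-g'+H_i^b(s)$, and we pass to $(i-1,s,g')$.
- In case (B) with $G_{i-1}(s)\ge g$, vehicle $g$ is in an old jam at time $s$, of ceiling $h=H_i^b(s)$. Let $a$ be its arrival time, or 0 if it was there initially. The jam was already alive at time $a$, because all vehicles present at the birth of a jam leave before it is old. So fewer than $h$ vehicles were ahead of $g$, and $P_i^{\mu_0}(a,t]<h$. Call this segment *exceptional*. Stop if $a=0$, and otherwise pass to $(i-1,a',g)$ with $a'$ just before $a$.

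The construction cannot reach the source, since $g\le G_0$. The path therefore crosses $W$. By telescoping, its non-exceptional segments have total $b$-weight at most $N+\delta N\le2N$. By (4) we may include $m_b(W)\ge3N$ in $\mathcal E$. Then the exceptional segments, of which there are at most $\delta N$, contain at least $N$ $b$-rings but at most $\delta N$ $\mu_0$-rings. We show that with high probability no such family of segments exists.

The queues and the integer parts of the ordered endpoints can be chosen in at most
$$\sum_{k\le\delta N}\binom Lk\binom{\lceil T_c\rceil+2k}{2k}\le e^{\omega(\delta)N}$$
ways, where $\omega(\delta)\to0$ as $\delta\to0$. Fix a choice, and take $\delta\le\mu_0/(8b)$. If the segments rounded outwards have total length at most $N/(2b)$, they contain $N$ or more $b$-rings with probability at most $e^{-N/6}$. Otherwise the segments rounded inwards have total length at least $N/(4b)$, and contain at most $\delta N$ $\mu_0$-rings with probability at most $e^{-\mu_0N/(32b)}$. For $\delta$ small the union bound tends to 0. This completes the construction of $\mathcal E$.

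It follows that, from a clogged state and without input, $\Delta_b(W)>\delta N$ with probability at least $1/4$. Jams present initially contribute at most $U$ to $\Delta_b(W)$, so Lemma 2 gives the first claim. For the second, stop the input at the given time. By the Markov property and Lemma 2, the probability of being clogged is at most $4\cdot4^{L+T_c}e^{-\Theta\delta N}\le e^{-\Theta\delta N/2}$. ∎

## 4 The condensation mechanism

While a queue of the closed network serves at rate $u$, the other $L-1$ queues form a line fed by its $u$-rings. If it carries a jam of ceiling $N$, this jam has a touch when $S$ reaches 0 and dies when $S$ reaches $N$. It can never exceed its ceiling.

**Lemma 5.** *Suppose a young jam of ceiling $N$ holds all vehicles but one, which has just left it. With probability at least $1-e^{-13N}$ it has a touch within time $t_1=T_c\lceil e^{2C_0N}\rceil$.*

*Proof.* Consider the line fed at rate $b$, and apply (6) with $u=1$ and blocks of length $CN$. Each of the three events has probability at most $e^{-(2C_0+14)N}$, after the following choices. First take $C$ large, using (4). Then take $b$ small, using
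$$\mathbb P(\mathrm{Poisson}(m)\ge x)\le(em/x)^x. \tag{7}$$
Then take $\kappa$ large, using Lemma 2. Reaching $N$ during $W_0$ implies the second event for $j=0$. Hence $S$ reaches $N$ before time $t_1$ with probability at most $\frac12e^{-13N}$.

If the line is not clogged at a time $jT_c$ and holds at most $N$ vehicles, it is empty by time $(j+1)T_c$ with conditional probability at least $\frac12e^{-bT_c}=\frac12e^{-C_0N}$. By Lemma 4, the probability that $S$ reaches neither 0 nor $N$ by time $t_1$ is at most
$$\exp(-\tfrac12e^{C_0N})+t_1e^{-\Theta\delta N/2}.$$
This is at most $\frac12e^{-13N}$ for $\Theta$ large. ∎

**Lemma 6.** *There is $c_1=c_1(\varepsilon)\in(0,1]$ such that, given $K$, the later constants can be chosen with the following property. Start from a ripe jam of ceiling $N$ which holds all vehicles and has rate $r\in[\varepsilon,d_L-\varepsilon/2]$. Let $\sigma$ be the time at which it stalls, and $\tau$ the duration of that stall. Then, uniformly in $r$:*

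*(a) $\mathbb P(\sigma\le t)\le(t+1)e^{-c_1N}$;*

*(b) $\mathbb E\tau\le2e^{c_1N/2}$;*

*(c) the stall ends with a touch with probability at least $1-e^{-KN}$.*

*Proof.* (a) Consider the line fed at rate $r$, taken to be empty at negative times. Let $S^*$ be the content of a stationary tandem of $L-1$ servers of rate 1, with the same clocks and with the Poisson input extended to all times. Each of its servers has at most one departure per ring, so $B_1\le S^*(t)$ in (5).

By the product form [14], $S^*(t)$ is a sum of $L-1$ independent geometric variables of mean $r/(1-r)$. Its mean is at most $Nr/d_L\le(1-\varepsilon/2)N$.

Put $T=C_0N$. We have $S(\sigma)\ge(1-\varepsilon/8)N$. If $\sigma\in[j,j+1]$, then (5) on $[j-T,\sigma]$ shows that one of these events occurs:
$$\Delta_1([j-T,j+1])\ge\tfrac\varepsilon8N,\qquad \max_{[j,j+1]}S^*>(1-\tfrac\varepsilon4)N,$$
$$A([j-T,j+1])>m_1([j-T,j])-N.$$
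The first has probability at most $e^{-N}$ for $\kappa$ large. The other two have probability exponentially small in $N$, at a rate depending only on $\varepsilon$. For the second, bound the maximum by $S^*(j)$ plus the arrivals in $[j,j+1]$ and use Chernoff's bound. For the third, use (4), $r\le1-\varepsilon/2$ and $N\le\varepsilon T/16$. Summing over $j$ gives (a).

(b) While the jam is ripe, its next event is a departure with probability at least $\varepsilon/2$, and it stalls before completing $N$ consecutive departures. So, except with probability $\exp(-2^N)$, it stalls within $k_0=N\lceil(4/\varepsilon)^N\rceil$ departures.

For each $k\le k_0$, let $\mathcal L_k$ be the line fed by the first $k$ $r$-rings of the jam's clock and afterwards by its $\mu_0$-rings. Let $\sigma_k$ be the time of the switch. This input is independent of the clocks of the line, so Section 3 applies. If the jam stalls at its $k$th departure, the true system agrees with $\mathcal L_k$ until the stall ends.

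Put $t_2=e^{c_1N/2}$, and choose $\mu_0$ so that $\mu_0T_c\le c_1N/4$. By Lemma 4, except with probability $2k_0t_2e^{-\Theta\delta N/2}$, no $\mathcal L_k$ is clogged at any time $\sigma_k+jT_c\le\sigma_k+t_2$. From a state that is not clogged, the stall ends within $T_c$ with probability at least $\frac12e^{-c_1N/4}$. For $\Theta$ large this gives
$$\mathbb P(\tau>t_2)\le\exp(-2^N)+2k_0t_2e^{-\Theta\delta N/2}+\exp(-e^{c_1N/5})\le e^{-3N/\mu_0}. \tag{8}$$
By Lemma 1(a), the remaining duration always has mean at most $2e^{2N/\mu_0}$. This proves (b).

(c) In $\mathcal L_k$, cut the time after $\sigma_k$ into blocks of length $CN/b$. Death during the first block requires $\lfloor\varepsilon N/8\rfloor$ $\mu_0$-rings of the jam's clock in that block. Death in a later block requires one of the events (6) with $u=b$.

Each of these four events has probability at most $e^{-(K+1)N}/(k_0t_2)$. To obtain this, take $C$ large in (4), then $\mu_0$ small in (7), then $\Theta$ large in Lemma 2. Now sum over $k\le k_0$ and over at most $t_2$ blocks. Adding $\exp(-2^N)$ and (8), with $3/\mu_0>K+1$, proves (c). ∎

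## 5 The fundamental diagram

In the closed network, extend $G_i$ to $i\in\mathbb Z$ by $G_{i-L}=G_i+N$. Let $\tilde G$ describe the TASEP, in which all rates equal 1, with the same clocks and initial lengths. The order $G\le\tilde G$ is preserved at every ring, for any admissible queue. The stationary TASEP is uniform over the vectors of lengths, so its throughput is $N/(N+L-1)$. This proves the upper bound on $J_{L,N}$ stated in Section 1.

Let $\tilde D$ be the number of departures from a queue of the TASEP during a time $T$. Placing a stationary copy below $\tilde G$, lower by $N$ at that queue, gives $\mathbb E\tilde D\ge d_LT-N$ from any initial state.

**Lemma 7.** *Let $d>\varepsilon$ and $T=4N/\varepsilon$. If $\mathbb EU(t)\le L/\kappa$ throughout a window $W$ of length $T$, then the number $D$ of departures from any given queue during $W$ satisfies $\mathbb ED\ge(d_L-\varepsilon)T$.*

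*Proof.* Let the queue be number $L$, let $W=[0,T]$, and define $\Delta=\Delta_1(W)$ over queues $1,\dots,L$. Put $k=\lceil8/\varepsilon\rceil$. Iterate (B) with $u=1$ backwards from $(L,T)$, for at most $k$ turns of the ring. The ceilings met in each turn add up to at most $\Delta$.

If we stop with (A), then $G_L(T)\ge\tilde G_L(T)-k\Delta$. Indeed, $\tilde G_L(T)$ is at most the initial value of $G$ at the start of the path plus the weight of the path. If we complete $k$ turns, then $G_L(T)\ge G_L(0)+kN-k\Delta$. Since also $D\ge0$,
$$D\ge\min(\tilde D,kN)-k\min(\Delta,N).$$
As $kN\ge2T$, the first term has mean at least $d_LT-N-1$. It remains to show that $\mathbb E\min(\Delta,N)\le2N/k$.

Cut $W$ into at most $20T/L$ slabs of length at most $L/10$. In a slab, the jams alive at its beginning contribute at most $U$, of mean at most $L/\kappa$. For the new jams, treat each half of the ring separately. Cut the ring at the exit of that half, obtaining a line without input. During the slab, the half evolves as in this line unless the clocks of the other half ring successively in order, an event of vanishing probability. By Lemma 2, its new jams contribute at most $8L/\kappa$, with probability tending to 1. The number of slabs is bounded, so
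$$\mathbb E\min(\Delta,N)\le 340\,T/\kappa+o(N).$$
This is at most $2N/k$ for $\kappa$ large in terms of $\varepsilon$. ∎

*Proof of (ii).* By continuity and the assumption on $f$, there is $\alpha>0$ such that $f(x)=x$ for $|x-d|\le\alpha$. No leader can then exist, so $\pi(\mathcal Q)\to1$ by (3). In $\mathcal Q$, every queue longer than $\log L$ is free. By (2), $\mathbb E_\pi U\le L/\kappa$, and Lemma 7 gives $\liminf J_{L,N}\ge d-\varepsilon$. For $d\le\varepsilon$ this bound is trivial. ∎

*Proof of (i).* Here $d\ge2\varepsilon$. Take $\alpha$ so small that $\varepsilon\le f(x)\le d-3\varepsilon/4$ and $f(x)<x$ whenever $|x-d|\le\alpha$. Lemma 6 then applies to every leader.

*Creation of a leader.* Put $C_1=C_0/b+\kappa+2C_0+13$. We claim that from any state of $\mathcal Q$, a leader is created within time $e^{C_1N}$ with probability at least $e^{-C_1N}$. Consider the following four steps.

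1. Wait until $t_0=L^{3/\mu_0}$. By Lemma 1(a), each initial jam survives with probability at most $2\exp(-L^{1/\mu_0})$. A jam of ceiling $N$ is born with probability at most $Lt_0e^{-\kappa N}$. By (2), $\mathbb EU(t_0)\le\delta N/8+o(1)$. So $U(t_0)\le\delta N/2$ with probability at least $1/2$.
2. Since $U<N$, some queue is free. Its clock is silent for a time $T_c$ with probability $e^{-T_c}$. By Lemma 4, the other queues then empty with probability at least $1/2$. The chosen queue is still free and holds all vehicles.
3. With probability at least $\frac12e^{-\kappa N}$, its next ring comes within one time unit and proposes the ceiling $N$.
4. Apply Lemma 5 $n_N+1$ times. The waits between a touch and the next departure are exponential with mean $1/b$. With probability tending to 1, all these touches occur within time $\frac12e^{(2C_0+13)N}$, and by Lemma 1(c) the jam becomes a leader.

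Multiplying the probabilities proves the claim. Note that $C_1$ does not depend on $\mu_0$, so we may fix $K=2C_1+1$.

*A leader is almost always present.* In the stationary process, leaders are created at a rate $\beta\ge\pi(\mathcal Q)e^{-2C_1N}$. Each ripe period of a leader starts with all vehicles in the jam, so its successive cycles, each made of a ripe period and a stall, are independent repetitions. By Lemma 6(c), their mean number is at least $e^{KN}$. By Lemma 6(a), a ripe period has mean length at least $e^{c_1N}/5\ge1$. The mean life of a leader is therefore at least $e^{KN}$. Since at most one is present, Little's formula gives $\beta e^{KN}\le1$. Hence $\pi(\mathcal Q)\le e^{-N}$, and by (3) there is a leader with probability tending to 1.

*The leader sets the flow.* By Little's formula again, ripe periods of leaders, and hence their stalls, begin at rate at most $5e^{-c_1N}$. By Lemma 6(b), the probability that a leader is stalled at some time in $[0,N^2]$ is at most
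$$5e^{-c_1N}\bigl(2e^{c_1N/2}+N^2\bigr)\to0 .$$
With probability tending to 1, a single leader is thus ripe throughout $[0,N^2]$. It holds more than $\varepsilon N/8$ vehicles and serves at all its $r$-rings, where $r=f(\hat d)$. Given the state at time 0, the number of these rings is Poisson with mean $rN^2$.

The numbers of departures from any two queues differ by at most $N$. Divided by $N^2$, they are uniformly integrable, being dominated by the clocks. Therefore
$$\limsup|J_{L,N}-f(d)|\le\sup_{|x-d|\le\alpha}|f(x)-f(d)|.$$
The queue does not depend on $\alpha$, so we may let $\alpha\to0$. ∎

*Proof of (iii).* Take $c=c_1/2$. For the first statement we may assume $d>\varepsilon$. Start with all queues free and with arbitrary lengths. For $t\le e^{cN}$, (2) gives
$$\mathbb EU(t)\le\eta L+LNe^{(c-\kappa)N}\le L/\kappa,$$
and we apply Lemma 7 to consecutive windows.

For the second, start from a ripe jam of ceiling $N$ and rate $r$ holding all vehicles. This state exists for large $N$, because the possible values of $\hat d$ become dense in $(b,1)$. By Lemma 6(a), with probability tending to 1 the jam stays ripe until time $e^{cN}$. The throughput then tends to $r$, as in the proof of (i). ∎

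## 6 Perspectives

For a ring of identical queues, renewal at empty states and bounds on the rates imply neither continuity nor concavity of the FD. Any general argument against first order transitions in this class must also restrict the memory that a queue keeps during a busy period.

Our queue is built to prove existence and is not a realistic model of driving. It has infinitely many states of each positive length, and a leader takes an exponentially long time to appear. The example of Section 1 has three branches, but we do not obtain the two-dimensional scatter that Kerner associates with synchronized flow. On the free branch the flow is located only up to $\varepsilon$, and nothing is claimed about the stationary flow at the discontinuity points of $f$. The main remaining question is whether a first order transition can occur with a bounded number of internal states at each length.
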